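# Second-Order Sharp Adaptive Estimation of Quadratic Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate $\sum i^{2\kappa}\theta_i^2$ under a power loss in the Gaussian sequence model with noise level $\varepsilon$. The parameter lies in an $l_p$ body on which this series converges uniformly. The smoothness, the radius and $p\in(0,\infty]$ are unknown. Among estimators having the parametric rate at $\theta=0$, we determine the smallest maximal risk on each irregular body beyond its exact constant. It equals $\varepsilon^2\omega\lambda^r\{1-r(\Delta+O(\lambda^{-c}))/\lambda\}$, with explicit $\omega$, $r$, $\lambda\asymp(\log\varepsilon^{-1})^{1/2}$ and $\Delta\sim(\log\log\varepsilon^{-1})^{1/2}$. One estimator attains this expansion on all irregular bodies and is efficient on all regular ones. For $p<2$ and $\kappa>0$ there is a zone in which a single spike is least favourable. Outside that zone the expansion also holds for bodies approaching the elbow, as long as $\lambda\to\infty$, and we find the optimal limit law of the worst-case error.

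**Mathematics Subject Classifications:** primary 62G05; secondary 62G20, 62C20
**Key words and phrases:** adaptive estimation, higher-order asymptotics, minimax risk, quadratic functionals.

## 1 Introduction

When the smoothness of a signal is unknown, the risk of estimating a quadratic functional may be inflated by a logarithmic factor. Approximations on a logarithmic scale improve slowly, so even the exact leading constant describes the risk only roughly. This article finds the terms that follow that constant.

Bickel and Ritov (1988) exhibited the elbow which separates *regular* classes, where the parametric rate is attainable, from *irregular* ones. Donoho and Nussbaum (1990) found the best quadratic estimators. Efromovich (1994) treated adaptation in the regular case, and Efromovich and Low (1996) found its logarithmic price in the irregular case. Laurent and Massart (2000) obtained adaptive estimators by penalized maximization. Cai and Low (2005, 2006) determined the minimax and adaptive rates for $\sum\theta_i^2$ on all $l_p$ and Besov bodies, up to constants in the irregular case.

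The closest work is Klemelä (2005). For a known $p\in(2,\infty)$ and a known lower bound on the smoothness, he states upper and lower constants, which agree at $p=4$. A neighbourhood below the elbow is left out. His normalization also needs a correction, which we explain in Section 2.3.1.

We observe
$$y_i=\theta_i+\varepsilon z_i,\qquad i=1,2,\ldots,$$
with independent standard Gaussian $z_i$, and estimate $Q(\theta)=\sum i^{2\kappa}\theta_i^2$. The numbers $\kappa\ge0$ and $\rho\ge1$ are fixed. For $\nu=(s,p,L)$ with $0<p\le\infty$ and $L>0$, let
$$\Theta_\nu=\{\theta:\|(i^\alpha\theta_i)\|_{l_p}\le L^{1/2}\},\qquad \alpha=s+\tfrac12-\tfrac1p,\qquad q=p\alpha .$$
The risks of an estimator $\tilde Q$ are
$$\mathcal R_\nu(\tilde Q)=\sup_{\theta\in\Theta_\nu}(E_\theta|\tilde Q-Q(\theta)|^\rho)^{1/\rho},\qquad \mathcal R_0(\tilde Q)=(E_0|\tilde Q|^\rho)^{1/\rho}.$$
An estimator with the parametric rate on even one body has $\mathcal R_0=O(\varepsilon)$. Our lower bounds assume nothing more. We prove the following for bodies with $\min(s,\alpha)>\kappa$.

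1. On each irregular body we give matching upper and lower bounds with relative error $O((\log\varepsilon^{-1})^{-1/2-c})$, $c>0$. The first correction is negative, of relative order $(\log\log\varepsilon^{-1}/\log\varepsilon^{-1})^{1/2}$.
2. The estimator uses no information on $s$, $p$ or $L$. It can be tuned to be efficient on every regular body at the same time.
3. If $p\ge2$ or $q>2\kappa$, the bounds are uniform up to the elbow, and the estimator attains the optimal limit law of the worst-case error.

Several ingredients are borrowed. Penalized maximization comes from Laurent and Massart (2000), and candidates with slowly growing thresholds from Cai and Low (2006). The extremal problems are those of minimax signal detection (Ermakov, 1990; Ingster and Suslina, 2003; Ingster, Sapatinas and Suslina, 2012). That theory is the source of the three-point priors, the $\cosh$ statistics and the split into Gaussian and degenerate zones. The change of measure follows Lepski (1990) and Efromovich and Low (1996). Second-order expansions of this kind are known for sparse normal means (Johnstone, 1994; Guo, Weng and Maleki, 2022).

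The additional device is a penalty that depends on a test. It is very large until a nearly most powerful test rejects, and then it drops to nearly the standard deviation.

Section 2 contains the estimator and the results. Section 3 solves the extremal problem, Section 4 proves the main theorem, and the Appendix proves the other two. We write $z$ for a standard Gaussian variable, $\phi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and $\|Y\|_k=(E|Y|^k)^{1/k}$.

## 2 Definition of the estimator and results

**Scale of classes.** We always assume $\bar s=\min(s,\alpha)>\kappa$, which means that the series $Q$ converges uniformly on $\Theta_\nu$. There are three zones:

- *dense*: $2\le p\le\infty$;
- *sparse*: $p<2$ and $q>2\kappa$;
- *spike*: $p<2$ and $q\le2\kappa$. This zone is empty when $\kappa=0$.

Compactness refers to the coordinates $(s,1/p,L)$.

### 2.1 Definition of the estimator

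The only tuning parameter is $\tau\in[\varepsilon^{3/2},\varepsilon]$, the order of the risk allowed at $\theta=0$. Put
$$X_i=y_i/\varepsilon,\qquad T=\tau/\varepsilon^2,\qquad \beta=2\kappa+\tfrac12,$$
and for $j\ge1$,
$$\sigma_j=Te^j,\qquad M_j=\sigma_j^{1/\beta},\qquad \ell_j=\log(j+2).$$

**Scale of estimators.** Let $f_t(x)=2(|x|-t)_+^2-(|x|-2t)_+^2$ and $t_{ij}=\log_+(i/M_j)$. Define
$$\hat Q_j=\sum_i i^{2\kappa}\{f_{t_{ij}}(X_i)-Ef_{t_{ij}}(z)\},\qquad 
\hat Q_0=\sum_i i^{2\kappa}(X_i^2-1)\mathbf 1(|X_i|>d_i),$$
where
$$d_i^2=2\log i+2\rho\log_+(i^{2\kappa}/T)+(\log\log(i+2))^2+16 .$$

**Profiles.** For $\zeta>0$ let
$$H_\zeta(x)=\zeta\,\frac{e^{-\zeta/2}\cosh(\sqrt\zeta x)-1}{\cosh\zeta-1},\qquad g(\zeta)=\frac{\zeta^2}{2(\cosh\zeta-1)},$$
and let $H_0(x)=x^2-1$, $g(0)=1$. A *profile* is a pair of functions $w(t),\zeta(t)$ of $t>0$, of one of two types.

*Type I*, with $a,b\ge0$ and $a+b>0$. Here $\zeta=0$ and, with $\sup\emptyset=0$,
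$$w(t)=\sup\{w\in(0,1):(1-w)^aw^{-b}\ge t\}.$$

*Type II*, with $0<a<2$ and $b>0$. Here $w$ and $\zeta$ solve
$$w=\frac{2-a}{\zeta\coth(\zeta/2)-a},\qquad (1-w)\zeta^{1-a/2}=t^b. \tag{1}$$
Since $\zeta\coth(\zeta/2)$ increases from $2$ to $\infty$, the solution is unique, $\zeta$ increases in $t$, and $w$ decreases.

**Grid of tests.** Let $I_j=\{i:|\log(i/M_j)|\le\ell_j^2\}$. Consider the statistics
$$\sum_{i\in I_j}i^{2\kappa}w(i/N)\,H_{\zeta(i/N)}\big(\min(|X_i|,\ell_j^3)\big) \tag{2}$$
for all profiles of either type and all $N$ such that $a$, $b$ and $\log(N/M_j)$ belong to $e^{-\ell_j^6}\mathbb Z\cap[-\ell_j^2,\ell_j^2]$. Discard those whose standard deviation under $\theta=0$ is below $\sigma_j/j$. Standardize the others to mean $0$ and variance $1$ under $\theta=0$. This gives a set $\mathcal S_j$ of at most $Ce^{4\ell_j^6}$ statistics. The event that no test rejects is
$$F_j=\{S\le(2\rho j+\ell_j^7)^{1/2}\text{ for all }S\in\mathcal S_j\}.$$

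**Adaptive estimator.** With $\mathrm{pen}_j=\sigma_j\{\ell_j^7+j^2\mathbf 1(F_j)\}$, set
$$\hat Q=\max\Big\{\hat Q_0,\ \sup_{j\ge1}(\hat Q_j-\mathrm{pen}_j)\Big\},\qquad Q^*_\varepsilon=\varepsilon^2\hat Q .$$

### 2.2 Results

To a dense $\nu$ we attach the type I profile with
$$a=\frac1{pD},\qquad b=\frac{1/2-1/p}{D},\qquad D=s+\kappa+\frac12-\frac{2\beta}p .$$
To a sparse $\nu$ we attach the type II profile with $(a,b)=(p,q-2\kappa)$. In both cases let
$$J=\int_0^\infty t^{4\kappa}w(t)g(\zeta(t))\,dt,\qquad \Gamma=(2J/r)^{1/2}.$$
In the dense zone $J=\mathrm B(1-2\beta b,1+2\beta a)/(2\beta)$, where $\mathrm B$ is the beta function. With $R=L^{1/2}/\varepsilon$, the numbers $r$ and $\omega$ are as follows.

| Zone | $r$ | $\omega$ | Irregular when |
|---|---|---|---|
| dense | $\frac{4(s-\kappa)}{4s+1}$ | $\Gamma^r\{R^2J^{1-2/p}(1-r)^{-2/p}\}^{1-r}$ | $s<2\kappa+\frac14$ |
| sparse | $\frac{2q-4\kappa}{2q+1}$ | $\Gamma^r\{R^p/(1-r)\}^{1-r}$ | $s<2\kappa+\frac1{2p}$ |
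| spike | $2-2\kappa/\alpha$ | $R^{2\kappa/\alpha}$ | $\alpha<2\kappa$ |

Thus a fixed body is irregular when $\varepsilon\omega\to\infty$. It is regular when $\varepsilon\omega\to0$. Put $\Omega(u)=\omega u^r$ and
$$\lambda^2=2\rho\log_+(\omega/T)+\begin{cases}(2/\alpha)\log R&\text{in the spike zone},\\0&\text{otherwise.}\end{cases}$$
The correction to the leading term is
$$\Delta=\min_{x\ge0}\Big\{x+\frac{\lambda}{r\rho}\bar\Phi(x)\Big\}.$$
For large $\lambda$ the minimum is attained where $\phi(x)=r\rho/\lambda$, so that
$$\Delta=x_\lambda+\frac{\bar\Phi(x_\lambda)}{\phi(x_\lambda)},\qquad x_\lambda=\Big(2\log\frac{\lambda}{r\rho\sqrt{2\pi}}\Big)^{1/2}.$$

**Theorem 1.** *Let $\varepsilon^{3/2}\le\tau\le\varepsilon$. For small $\varepsilon$ we have $\mathcal R_0(Q_\varepsilon^*)\le C_0\tau$, where $C_0$ depends only on $\kappa,\rho$.*

*Let $K>0$. Let $A$ be a compact subset of the dense zone, of the sparse zone, or of the part $\alpha<2\kappa$ of the spike zone. There is a constant $C$ such that, whenever $\varepsilon\le1/C$, $\nu\in A$ and $\lambda\ge C$,*
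$$\mathcal R_\nu(Q^*_\varepsilon)\le\varepsilon^2\omega\lambda^r\Big\{1-\frac r\lambda\Big(\Delta-\frac{(\log\lambda)^C}{\lambda^{\min(1,r\rho)}}\Big)\Big\}+C\varepsilon, \tag{3}$$
*and every estimator with $\mathcal R_0(\tilde Q)\le K\tau$ satisfies*
$$\mathcal R_\nu(\tilde Q)\ge\varepsilon^2\omega\lambda^r\Big\{1-\frac r\lambda\Big(\Delta+\frac{C\log\lambda}{\lambda}\Big)\Big\}. \tag{4}$$
*The term $C\varepsilon$ in (3) can be dropped if $\varepsilon\omega\ge\lambda^4$, and in particular if $\tau=\varepsilon$.*

**Theorem 2.** *Let $\varepsilon^{3/2}\le\tau\le\varepsilon$.*

*(i) On compact subsets of the dense or the sparse zone, $\mathcal R_\nu(Q_\varepsilon^*)=O(\varepsilon)$ uniformly as long as $\lambda$ stays bounded.*

*(ii) If $\tau=o(\varepsilon)$, then for every fixed regular $\nu$ in any zone,*
$$\sup_{\theta\in\Theta_\nu}\Big\|Q_\varepsilon^*-Q(\theta)-2\varepsilon\sum_i i^{2\kappa}\theta_iz_i\Big\|_\rho=o(\varepsilon).$$

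**Theorem 3.** *Let $\tau=\varepsilon$. Let $\nu=\nu_\varepsilon$ stay in a compact subset of the dense or the sparse zone, with $\varepsilon\omega\to\infty$. For every real $x$,*
$$\sup_{\theta\in\Theta_\nu}P_\theta\big(|Q^*_\varepsilon-Q(\theta)|>\varepsilon^2\Omega(\lambda+x)\big)\longrightarrow\bar\Phi(x).$$
*For any estimators with $\mathcal R_0=O(\varepsilon)$, the lower limit of the same supremum is at least $\bar\Phi(x)$.*

### 2.3 Discussion

#### 2.3.1 The normalizing factor

Let $p\ge2$, $\tau=\varepsilon$ and $\delta=\sqrt2\varepsilon^2$. The leading term in (3) and (4) is
$$c_*L^{1-r}(\delta\lambda)^r,\qquad c_*=J^{1-r/2-2(1-r)/p}\,r^{-r/2}(1-r)^{-2(1-r)/p}.$$
In the irregular region $\lambda^2=d+O(1)$, where $d=2\rho(1/2-r)\log\delta^{-1}$.

Klemelä (2005) normalizes by $L^{1-r}(\delta d)^r$. By (3) this is too large by a factor of order $d^{r/2}$, which tends to infinity uniformly on his range of $s$. His lower bound (31) therefore cannot hold as stated. The effective noise is $\delta\sqrt d$, in agreement with the rates of Efromovich and Low (1996) and Cai and Low (2006). After this replacement, his constant for $p=4$ coincides with $c_*$. We use none of his results.

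#### 2.3.2 The elbow and efficiency

Let $p\ge2$ and $\tau=\varepsilon$. Theorem 1 gives the expansion whenever $(2\kappa+1/4-s)\log\varepsilon^{-1}\to\infty$. When this quantity is bounded above, Theorem 2 gives the parametric rate.

Now let $\tau=\varepsilon/b_\varepsilon$ with $b_\varepsilon\to\infty$ and $b_\varepsilon\le\varepsilon^{-1/2}$. At $s=2\kappa+1/4$, Theorem 1 shows that the best risk under $\mathcal R_0=O(\tau)$ is asymptotic to
$$c_*L^{1/2}\varepsilon\,(4\rho\log b_\varepsilon)^{1/4}.$$
This is the exact price of efficiency at the elbow.

Finally take $b_\varepsilon=\log\varepsilon^{-1}$. On a fixed irregular body of any zone, $\lambda$ then differs from its value at $\tau=\varepsilon$ by $O(\lambda^{-1}\log\lambda)$, which the remainder in (3) absorbs. This one estimator is therefore second-order optimal on all irregular bodies and efficient on all regular ones.

#### 2.3.3 Limitations

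We do not treat the boundary $\alpha=2\kappa$ of the spike zone, and we claim no uniformity across different zones. The grids are chosen for the proof, without regard to computation.

## 3 The extremal problem

From now on $\nu$ lies in a compact subset $A$ of one zone and $\varepsilon$ is small. Positive constants $C,c,\eta$ depend only on $A,\kappa,\rho,K$. We write $v=\theta/\varepsilon$, so that $X_i=v_i+z_i$ and
$$v\in V=\{v:\|(i^\alpha v_i)\|_{l_p}\le R\}.$$
Put
$$j_*=\max\{1,\lceil\log(\omega/T)\rceil\},\qquad \sigma_*=\sigma_{j_*},\qquad \ell=\ell_{j_*},\qquad I=I_{j_*}.$$
Under the conditions of (3) and (4) we have $\sigma_*\asymp\omega$, $j_*\asymp\lambda^2$ and $\ell\asymp\log\lambda$.

**Lemma 4.** *The function $H_\zeta$ is even and increases in $|x|$. It satisfies*
$$EH_\zeta(v+z)=\frac{v^2g(\zeta)}{g(\sqrt\zeta|v|)},\qquad EH_\zeta^2(z)=2g(\zeta),\qquad |H_\zeta(x)|+|\zeta\partial_\zeta H_\zeta(x)|\le Ce^{x^2/5}.$$
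*For an even function $h$ and real $v$,*
$$|Eh(v+z)-Eh(z)|\le\min(v^2,1)\,\min\{2\sup|h|,\ e^{v^2}\|h(z)\|_2\}. \tag{5}$$

*Proof.* With a fair random sign, $\pm v+z$ has density $l_v(x)=e^{-v^2/2}\cosh vx$ relative to the law of $z$, and $El_v(z)l_{v'}(z)=\cosh vv'$. This gives the two moments. It also bounds the left side of (5) by $\|h(z)\|_2(\cosh v^2-1)^{1/2}$. Together with the trivial bound $2\sup|h|$, this gives (5).

As a function of complex $\zeta$, $H_\zeta(x)$ is analytic on $|\zeta|\le2$ and bounded there by $Ce^{2|x|}$. Cauchy's formula gives the pointwise bound for $\zeta\le1$. For $\zeta\ge1$ the left side of that bound is at most $C+C\zeta^2(1+|x|)e^{-3\zeta/2+\sqrt\zeta|x|}$, and $\sqrt\zeta|x|\le1.4\zeta+x^2/5.6$. □

For the rest of this section $\nu$ is dense or sparse, $\lambda$ is large and $|u-\lambda|\le\ell$. Define $N$ by
$$\Gamma uN^\beta=\Omega(u). \tag{6}$$
Then $|\log(N/M_{j_*})|\le C\ell$ and $N\ge e^{c\lambda^2}$. By the definition of $\omega$,
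$$(1-r)\Omega(u)=\begin{cases}R^2N^{-2(s-\kappa)}\{(1-r)J\}^{1-2/p}&\text{(dense)},\\ R^pN^{2\kappa-q}&\text{(sparse)}.\end{cases} \tag{7}$$
Write $w_i=w(i/N)$ and $\zeta_i=\zeta(i/N)$ for the profile of $\nu$. The sign $\doteq$ means equality up to a factor $1+O(\lambda^{-4})$.

**Lemma 5.** *We have*
$$\sum_{i\in I}i^{4\kappa}w_ig(\zeta_i)\doteq JN^{2\beta},\qquad \sum_{i\in I}i^{4\kappa}w_i^2g(\zeta_i)\doteq rJN^{2\beta}, \tag{8}$$
*also when the terms with $\zeta_i>\ell^2$ are omitted. For all $v\in V$,*
$$\sum_{i\in I}i^{2\kappa}\{v_i^2-w_iEH_{\zeta_i}(v_i+z)\}\le(1+C\lambda^{-4})(1-r)\Omega(u). \tag{9}$$

*Proof.* We first show that $J_2=\int t^{4\kappa}w^2g(\zeta)\,dt$ equals $rJ$. In the dense zone, integration over the level sets of $w$ gives the stated value of $J$ and $J_2=\mathrm B(2-2\beta b,1+2\beta a)/\beta$. The claim follows from $1-2\beta b=(s-\kappa)/D$ and $1+2\beta a=(s+\kappa+1/2)/D$.

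In the sparse zone put $k=\zeta\coth(\zeta/2)$. Then
$$-\zeta g'(\zeta)/g(\zeta)=k-2,\qquad w(k-2)=(1-w)(2-p). \tag{10}$$
Differentiating the second equation in (1) and using (10), we get
$$t\,\frac{d}{dt}\{w^2g(\zeta)\}=-2b\,w(1-w)g(\zeta).$$
Integration by parts against $t^{4\kappa}$ gives $\beta J_2=b(J-J_2)$, that is, $J_2=rJ$.

The sums in (8) are Riemann sums for $t^{4\kappa}$ times a bounded monotone function. Their relative discretization error is $O(e^{C\ell^2}/N)$, and their range contains $[e^{-\ell^2/2},e^{\ell^2/2}]$. In the dense zone $w\le t^{-1/b}$ with $1/b\ge2\beta+c$, or $w$ vanishes for $t\ge1$ if $b=0$. In the sparse zone $g(\zeta)\le Ce^{-\zeta/2}$ and $\zeta^{1-p/2}\ge t^b$. So the omitted tails, and the terms with $\zeta_i>\ell^2$, have relative size $O(e^{-c\ell^2})$. This proves (8).

In the dense zone let $\chi(t)=t^{4\kappa}w(1-w)$. With $0^0=1$,
$$t^{2\kappa-2\alpha}(1-w)\le\chi^{1-2/p},\qquad t^{2\kappa+2\alpha}w\le\chi^{2/p}. \tag{11}$$
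For $0<w<1$ both are equalities, because $t^{2D}=(1-w)^{2/p}w^{2/p-1}$ and $2D=2\alpha+2\kappa-8\kappa/p$. The remaining cases, $p=2$ with $t\ge1$ and $p=\infty$ with $t\le1$, are immediate. By Hölder's inequality and (11), the left side of (9) is at most
$$R^2N^{2\kappa-2\alpha}\Big(\sum_{i\in I}\chi(i/N)\Big)^{1-2/p}.$$
Since $\sum_I\chi(i/N)\doteq(1-r)JN$, (7) gives (9).

In the sparse zone we claim that for every real $v$,
$$v^2-wEH_\zeta(v+z)\le(1-w)\zeta^{1-p/2}|v|^p=t^{q-2\kappa}|v|^p .$$
With $v^2=\zeta e^x$, the claim reads
$$w\,g(\zeta)/g(\zeta e^{x/2})+(1-w)e^{-(1-p/2)x}\ge1 .$$
The left side is convex in $x$, because $1/g$ has nonnegative Taylor coefficients. At $x=0$ it equals $1$, and its derivative vanishes by (10). This proves the claim. Hence the left side of (9) is at most $N^{2\kappa-q}R^p$, and (7) applies. □

## 4 Proof of Theorem 1

We use the Bernstein and Berry–Esseen inequalities and two moment inequalities for independent variables (see Petrov, 1995). For centred $Y_i$ and $k\ge2$,
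$$\Big\|\sum Y_i\Big\|_k^2\le C_k\sum\|Y_i\|_k^2. \tag{12}$$
For $Y_i\ge0$, Rosenthal's inequality states that $E(\sum Y_i)^\rho\le C\{(\sum EY_i)^\rho+\sum EY_i^\rho\}$.

### 4.1 Preliminary lemmas

Fix $v\in V$ and let $\mathcal L=\{i:|v_i|>1\}$. Note that $i\le R^{1/\alpha}$ on $\mathcal L$, and that $R^c\le\omega\le CR^2$.

**Lemma 6.** *There is $\eta>0$ such that the following holds with $\omega'=\omega^{1-\eta}$ and all $M>0$. In every zone,*
$$\sum_{i\ge M}i^{2\kappa}\min(v_i^2,1)\le C\omega\max(1,\omega/M^\beta)^C, \tag{13}$$
$$\sum_i i^{2\kappa-1/2}\min(v_i^2,1)\le C\omega',\qquad \sum_{i\in\mathcal L}i^{4\kappa}\le C\omega^2. \tag{14}$$
*In the dense and sparse zones,*
$$\sum_{i\ge M}i^{2\kappa}\min\{v_i^2,1+2\log^2(i/M)\}\le C\omega(\omega/M^\beta)^{r/(1-r)}, \tag{15}$$
$$\sum_{i\in\mathcal L}i^{4\kappa}\le C\omega'^2,\qquad \sum_{i\in\mathcal L}i^{4\kappa}v_i^2\le C(R^2+\omega'^2). \tag{16}$$

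*Proof.* By comparison of the $l_2$ and $l_p$ norms,
$$\sum_{n\le i<2n}v_i^2\le CR^2n^{-2\bar s}. \tag{17}$$
In the dense zone this bounds the left side of (15) by $CR^2M^{-2(s-\kappa)}$. In the sparse zone $\min(v^2,t^2)\le|v|^pt^{2-p}$ bounds it by $CR^pM^{2\kappa-q}$. Both bounds are of the order claimed in (15), and (13) follows in these zones.

In the spike zone let $c_i=i^q|v_i|^p/R^p$, so that $\sum c_i\le1$. Since $2\kappa/q\ge1$, for $v_i\ne0$ we have
$$i^{2\kappa}=c_i^{2\kappa/q}\,\omega|v_i|^{r-2}\le c_i\,\omega|v_i|^{r-2}. \tag{18}$$
As $0<r<2$, this gives $\sum i^{2\kappa}\min(v_i^2,1)\le\omega$. Both (13) and the second part of (14) follow.

Now split the sums at $n=\omega^{(1-\eta)/\beta}$. By (13), the first sum in (14) is at most $Cn^\beta+Cn^{-1/2}\omega^{1+C\eta}$. This is $O(\omega')$ for small $\eta$.

In the dense and sparse zones, comparison of exponents gives
$$R^{2\kappa/\bar s}\le C\omega^{1-c}; \tag{19}$$
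the required strict inequalities are exactly $s>\kappa$ and $q>2\kappa$. Hence
$$\sum_{\mathcal L}i^{4\kappa}\le Cn^{2\beta}+CR^{2\kappa/\alpha}\omega^{1+C\eta}\le C\omega'^2$$
for small $\eta$. Finally, summing (17) over dyadic blocks bounds the last sum in (16) by $C_\gamma\max\{R^2,R^{(4\kappa+\gamma)/\bar s}\}$ for any $\gamma>0$. Take $\gamma$ small and use (19). □

**Lemma 7.** *Let $j\ge j_*$ and $S\in\mathcal S_j$. Then*
$$0\le ES\le Ce^{3\ell_j^6/2+j_*-j},\qquad \sup_x|P(S\le x)-\Phi(x-ES)|\le Ce^{-cj}.$$
*If $j>j_*+2\ell_j^6$, then $P(F_j^c)\le C\exp(4\ell_j^6-\rho j-\ell_j^7/2)$.*

*Proof.* Write $S=\sum_{i\in I_j}h_i(X_i)$ with $Eh_i(z)=0$. Each $h_i$ is even and nondecreasing in $|x|$, so $ES$ is nondecreasing in each $|v_i|$. In particular $ES\ge0$.

By Lemma 4, $|h_i|\le\bar h_i=Ce^{\ell_j^6}i^{2\kappa}/\sigma_j$. Since $M_j\ge e^{j/\beta}$, we have $\bar h_i\le Ce^{-cj}$ on $I_j$. By (13) and $\omega/\sigma_j\le e^{j_*-j}$,
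$$\sum_{i\in I_j}\bar h_i\min(v_i^2,1)\le Ce^{3\ell_j^6/2+j_*-j}.$$
Apply (5) to $h_i$ and $h_i^2$. This gives the bound on $ES$ and $|\operatorname{Var}S-1|\le Ce^{-cj}$. The Berry–Esseen inequality then gives the second claim.

If $j>j_*+2\ell_j^6$, then $\sqrt j\,ES\le C$. Bernstein's inequality gives $P(S>x)\le Ce^{-x^2/2}$ at $x^2=2\rho j+\ell_j^7$. Sum over $\mathcal S_j$. □

### 4.2 An oracle inequality

Call a random variable *negligible* if its $L_\rho$ norm is at most $C\sigma_*j_*^{-2}$. The numbers $T$ and $\omega'\log^3R$ are negligible, since $\sigma_*\ge\max(\omega,e^{j_*})$. Under the conditions of (3), $\sigma_*j_*^{-2}\asymp\omega\lambda^{-4}$.

Let $\psi_t(x)=x^2-f_t(x)$. Both $f_t$ and $\psi_t$ are even and nondecreasing in $|x|$. Moreover $0\le\psi_t\le2t^2$, $\psi_t'$ is 2-Lipschitz, and $|f_t'(x)|\le2|x|\mathbf 1(|x|>t)$. Put
$$B_j=\sum_ii^{2\kappa}E\{\psi_{t_{ij}}(X_i)-\psi_{t_{ij}}(z_i)\},\qquad \xi=2\sum_{i\in\mathcal L}i^{2\kappa}v_iz_i .$$
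By these properties, the $i$th term of $B_j$ lies between $0$ and $i^{2\kappa}\min(v_i^2,2t_{ij}^2)$.

**Lemma 8.** *There are a negligible $\mathcal N\ge0$ and a variable $W\ge0$ with $\|W\|_\rho\le C\omega\log^3R$ such that*
$$|\hat Q-Q(v)-\xi|\le\inf_{j\ge1}(B_j+2\,\mathrm{pen}_j)+\mathcal N+W, \tag{20}$$
$$\hat Q-Q(v)\le\mathcal N+\sum_{i\in\mathcal L}i^{2\kappa}(2|v_iz_i|+z_i^2). \tag{21}$$
*In the dense and sparse zones $W$ is negligible.*

*Proof.* For $j\ge1$ we have
$$\hat Q_j-Q(v)=-B_j+Z_j+U_j+W_j+\xi, \tag{22}$$
where, with $t=t_{ij}$, the variables $Z_j,U_j,W_j$ are the centred versions of
$$\sum_ii^{2\kappa}f_t(z_i),\qquad \sum_{i\notin\mathcal L}i^{2\kappa}\{f_t(X_i)-f_t(z_i)\},\qquad \sum_{i\in\mathcal L}i^{2\kappa}\{\psi_t(z_i)-\psi_t(X_i)\}.$$
The estimates below also show that all the series converge almost surely.

*The terms $U_j$.* For $i\notin\mathcal L$,
$$|f_t(X_i)-f_t(z_i)|\le2|v_i|(1+|z_i|)\mathbf 1(|z_i|>t-1).$$
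Its squared $L_{4\rho}$ norm is at most $Cv_i^2e^{-\beta t}\le Cv_i^2(M_j/i)^\beta$. By (12) and (14), $\|U_j\|_{4\rho}^2\le C\sigma_j\omega'$. Therefore
$$\sum_jE(|U_j|-\sigma_j/2)_+^\rho\le C\sum_j\min\{(\sigma_j\omega')^{\rho/2},(\omega'^2/\sigma_j)^\rho\}\le C\omega'^\rho .$$

*The terms $Z_j$.* If $i^{2\kappa}\le\sigma_j$, then $Y_i=i^{2\kappa}f_t(z_i)/\sigma_j$ lies in $[0,z_i^2]$, and
$$\log Ee^{\pm(Y_i-EY_i)/4}\le EY_i^2e^{Y_i/4}\le Ci^{4\kappa}\sigma_j^{-2}e^{-t_{ij}^2/5}.$$
These bounds sum to at most $C$. For the other indices, $t_{ij}\ge\log i/(4\kappa+1)$ and $\log i\ge j/\beta$, so their total $L_\rho$ norm is at most $Ce^{-cj^2}$. Thus for $x\ge0$,
$$E(|Z_j|-x\sigma_j)_+^\rho\le C\sigma_j^\rho e^{-x/4}+Ce^{-cj^2}. \tag{23}$$

For $j\le j_*+2\ell_j^6$, apply (23) with $x=\ell_j^7/2$. The sum over these $j$ is at most $C(\sigma_*j_*^{-2})^\rho$. For the other $j$ use
$$(|Z_j|-\mathrm{pen}_j/2)_+\le(|Z_j|-\sigma_jj^2/2)_++\sigma_jj^2\mathbf 1(F_j^c).$$
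By (23) and Lemma 7, the $\rho$th moments of the right side sum to at most $CT^\rho$. Since $\mathrm{pen}_j\ge\sigma_j$, it follows that
$$\mathcal N_1=\sup_{j\ge1}(|Z_j|+|U_j|-\mathrm{pen}_j)_+$$
is negligible.

*Small coordinates in $\hat Q_0$.* For $i\notin\mathcal L$ let $G_i=i^{2\kappa}X_i^2\mathbf 1(|X_i|>d_i)$, and let $k\in\{1,\rho\}$. Since $l_{v_i}(x)\le1+v_i^2e^{|x|}$,
$$EG_i^k\le Ci^{2\kappa k}d_i^{2k}e^{-d_i^2/2}(1+v_i^2e^{d_i}).$$
We have $d_i^2\le C\log(i+2)$ and
$$i^{2\kappa k}e^{-d_i^2/2}\le\min(T,i^{2\kappa})^k\,i^{-1}e^{-(\log\log(i+2))^2/2}.$$
With (14) this gives $\sum EG_i^k\le CT^k+CT^{k-1}\omega'$. By Rosenthal's inequality, $\mathcal N_2=\sum_{i\notin\mathcal L}G_i$ is negligible.

*Large coordinates.* For $i\in\mathcal L$,
$$(X_i^2-1)\mathbf 1(|X_i|>d_i)-v_i^2-2v_iz_i=z_i^2-1-(X_i^2-1)\mathbf 1(|X_i|\le d_i).$$
This has nonpositive mean. Indeed, $E(X_i^2-1)\mathbf 1(|X_i|\le d_i)>0$ when $|v_i|=1$, because $d_i\ge4$. The sign persists for $|v_i|>1$, because $|X_i|$ has monotone likelihood ratio and the integrand changes sign once.

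Let $W_0$ be the centred sum of these variables with weights $i^{2\kappa}$. Then
$$\hat Q_0-Q(v)\le\mathcal N_2+W_0+\xi. \tag{24}$$
On $\mathcal L$ both $d_i^2$ and $t_{ij}$ are $O(\log R)$, and $W_j=0$ for $j\ge C\log R$. By (12), $W=\sup_{j\ge0}|W_j|$ satisfies
$$\|W\|_\rho\le C\log^3R\,\Big(\sum_{\mathcal L}i^{4\kappa}\Big)^{1/2}.$$
The claims about $W$ follow from (14) and (16).

Put $\mathcal N=\mathcal N_1+\mathcal N_2$. Then (22) and (24) give (20). For (21), keep the bounds on $Z_j$, $U_j$ and the $G_i$, drop the nonpositive bias outside $\mathcal L$, and on $\mathcal L$ use
$$f_t(X_i)-f_t(z_i)\le(X_i^2-z_i^2)_+\le v_i^2+2|v_iz_i|,\qquad X_i^2\le v_i^2+2|v_iz_i|+z_i^2 .\qquad\square$$

### 4.3 Lemmas for the upper bound

In Sections 4.3 and 4.4 the conditions of (3) and (4) are in force, so $r<1$. Let
$$\bar\Omega(u)=\Omega(\lambda)(1-r+ru/\lambda)\ge\Omega(u)$$
be the tangent to $\Omega$ at $\lambda$. The next lemma shows that a large bias at a coarse scale forces a test to have high power.

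**Lemma 9.** *Let $\nu$ be dense or sparse, and let $j^-=j_*-\lceil4\ell\rceil$. For every $v\in V$ there is $u\in[0,Ce^{2\ell^6}]$ such that*
$$B_{j^-}\le(1+C\lambda^{-4})\bar\Omega(u),\qquad P(F_{j_*})\le\Phi(\lambda-u+C\ell^7/\lambda)+Ce^{-c\lambda^2}.$$

*Proof.* Take $N$ from (6) at the level $\lambda$. Round $a$, $b$ and $\log(N/M_{j_*})$ up to the grid of mesh $\delta=e^{-\ell^6}$, and denote the resulting values by $w_i',\zeta_i'$.

For type I, $w$ is the generalized inverse, at $\log t$, of $a\log(1-w)-b\log w$. This function has derivative at most $-c$, and rounding changes it on $[\delta,1-\delta]$ by $O(\delta\log\delta^{-1})$. Hence $|w_i'-w_i|\le C\sqrt\delta$.

For type II, take logarithms in the second equation of (1). The derivative of the left side in $\log\zeta$ is at least $1-a/2\ge c$. Thus $|\log\zeta|\le C\ell^2$ on $I$, and the derivatives of the equation in $a,b,\log N$ are $O(\ell^2)$. Also $w$ has bounded derivatives in $(a,\log\zeta)$. Hence
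$$|w_i'-w_i|+|\log\zeta_i'-\log\zeta_i|\le C\ell^2\delta.$$

In both cases Lemma 4 shows that
$$e_i(x)=w_i'H_{\zeta_i'}(\min(|x|,\ell^3))-w_iH_{\zeta_i}(x)\quad\text{satisfies}\quad\|e_i(z)\|_2\le Ce^{-\ell^6/20}.$$
By (8) and (6), the corresponding statistic (2) has null standard deviation
$$s_0\doteq(2rJ)^{1/2}N^\beta=r\Omega(\lambda)/\lambda .$$
This exceeds $\sigma_*/j_*$, so its standardized version $S$ belongs to $\mathcal S_{j_*}$. Put $u=E_vS$. Since $(2\rho j_*+\ell^7)^{1/2}\le\lambda+C\ell^7/\lambda$, Lemma 7 gives the bounds on $u$ and $P(F_{j_*})$.

Let $\tilde v_i^2=\min(v_i^2,8\ell^4)$, so that $\tilde v\in V$. The terms of $B_{j^-}$ to the left of $I$ vanish. On $I$ we have $t_{ij^-}\le2\ell^2$. By (15) with $M=M_{j_*}e^{\ell^2}$, the terms to the right of $I$ sum to at most $C\ell^4\omega e^{-c\ell^2}$. Hence
$$B_{j^-}\le\sum_{i\in I}i^{2\kappa}\tilde v_i^2+\omega\lambda^{-4}.$$
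By monotonicity of $ES$, followed by (5) for $e_i$ and (13),
$$s_0u\ge s_0E_{\tilde v}S\ge\sum_{i\in I}i^{2\kappa}w_iEH_{\zeta_i}(\tilde v_i+z)-C\omega e^{-\ell^6/20+8\ell^4+C\ell^2}.$$
Combining these two inequalities with (9) for $\tilde v$ gives
$$B_{j^-}\le(1+C\lambda^{-4})(1-r)\Omega(\lambda)+s_0u.\qquad\square$$

**Lemma 10.** *Let $u\ge0$, and let the event $F$ satisfy*
$$P(F)\le\Phi(\lambda-u+C\ell^7/\lambda)+\lambda^{-2}(1+u)^{-\rho}.$$
*Then $Y=\max\{\bar\Omega(u)\mathbf 1(F),\ \omega\ell^8\}$ satisfies*
$$\|Y\|_\rho\le\Omega(\lambda)\Big\{1-\frac r\lambda\big(\Delta-\ell^{C}\lambda^{-\min(1,r\rho)}\big)\Big\}.$$

*Proof.* Put $\gamma=r\rho/\lambda$, $\delta=(\ell^8\lambda^{-r})^\rho$ and $x=\lambda-u+C\ell^7/\lambda$. The ratio $(\bar\Omega(u)/\Omega(\lambda))^\rho$ is at most $e^{-\gamma(\lambda-u)}$, and also at most $(1+u)^\rho$. Therefore
$$\frac{EY^\rho}{\Omega(\lambda)^\rho}\le(1+C\ell^7\lambda^{-2})\max\{\delta,\Pi(x)\}+\lambda^{-2},\qquad \Pi(x)=e^{-\gamma x}\Phi(x)+\delta\bar\Phi(x).$$
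For $x\le0$ the function $e^{-\gamma x}\Phi(x)$ increases, so $\Pi(x)\le1/2+\delta$. For $x\ge\ell$ we have $\Pi(x)\le e^{-\gamma\ell}+\bar\Phi(\ell)\le1-\gamma\Delta$, because $\Delta=O(\sqrt\ell)$. For $0\le x\le\ell$,
$$\Pi(x)\le1+\gamma^2\ell^2-(1-\gamma\ell-\delta)\{\gamma x+\bar\Phi(x)\}\le1+\gamma^2\ell^2-(1-\gamma\ell-\delta)\gamma\Delta .$$
Take $\rho$th roots. □

### 4.4 Lower bound in Theorem 1

**Lemma 11.** *Let $\mathcal R_0(\tilde Q)\le K\tau$ and $|u-\lambda|\le\ell$. Then*
$$\sup_{v\in V}P_v\big(Q(v)-\varepsilon^{-2}\tilde Q\ge(1-C\lambda^{-2})\Omega(u)\big)\ge\Phi(\lambda-u-C\ell/\lambda)-C\lambda^{-3}.$$

*Proof.* Let $h=\rho\log(\omega/T)-(2\rho+3)\log\lambda$. We construct a prior $\pi$ whose mixture $P_\pi$ has likelihood ratio $\Lambda=dP_\pi/dP_0$, such that
$$\pi\big(v\in V,\ Q(v)\ge(1-C\lambda^{-3})\Omega(u)\big)\ge1-\lambda^{-3}, \tag{25}$$
$$P_\pi(\log\Lambda>h)\le\bar\Phi(\lambda-u-C\ell/\lambda)+\lambda^{-3}. \tag{26}$$
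These imply the lemma. Indeed, for $G=\{|\varepsilon^{-2}\tilde Q|>\omega\lambda^{-2}\}$, Markov's inequality gives $e^hP_0(G)\le K^\rho\lambda^{-3}$, and
$$P_\pi(G)\le e^hP_0(G)+P_\pi(\log\Lambda>h).$$

*Dense and sparse zones.* Take $N$ from (6). For $i\in I$ with $\zeta_i\le\ell^2$ put
$$m_i=\mu\, i^{2\kappa}w_ig(\zeta_i),\qquad \mu=(1-\lambda^{-3})\,\Omega(u)/(JN^{2\beta}).$$
Then $m_i\le N^{-1/2}e^{C\ell^2}$. Under $\pi$ these coordinates are independent and symmetric, and all others are zero.

In the dense zone let $v_i=\pm\sqrt{m_i}$. By (8), $Q(v)\doteq(1-\lambda^{-3})\Omega(u)$. By (11), (8) and (7),
$$\|(i^\alpha v_i)\|_{l_p}^2\le\mu N^{2\alpha+2\kappa}\Big(\sum_I\chi(i/N)\Big)^{2/p}\doteq(1-\lambda^{-3})R^2 .$$
So (25) holds.

In the sparse zone let $v_i=\pm\sqrt{\zeta_i}$ with total probability $m_i/\zeta_i$, and $v_i=0$ otherwise. This is possible since $\zeta_i\ge e^{-C\ell^2}$. Again $EQ(v)\doteq(1-\lambda^{-3})\Omega(u)$. By (1), (8) and (7),
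$$E\sum i^q|v_i|^p=N^{q-2\kappa}\sum i^{2\kappa}m_i(1-w_i)\doteq(1-\lambda^{-3})R^p .$$
In both sums every term is at most $N^{-1/2}e^{C\ell^2}$ times the mean of the sum. Chebyshev's inequality gives (25).

In both zones $\Lambda=\prod(1+\Lambda_i)$ with
$$\Lambda_i=m_iH_{\zeta_i^\circ}(X_i)/(2g(\zeta_i^\circ)),$$
where $\zeta_i^\circ=m_i$ in the dense zone and $\zeta_i^\circ=\zeta_i$ in the sparse zone. By Lemma 4, (8) and (6),
$$\bar u^2:=\sum E_0\Lambda_i^2=\sum\frac{m_i^2}{2g(\zeta_i^\circ)}=u^2(1+O(\lambda^{-3})).$$
Also $|\Lambda_i|\le Cm_ie^{\ell|X_i|}$. So $E_0|\Lambda_i|^k\le N^{-k/2}e^{C\ell^2}$ for $k\le10$, and there are at most $Ne^{C\ell^2}$ terms.

Let $Y_i=\Lambda_i-\Lambda_i^2/2+\Lambda_i^3/3$, which is at least $\log(1+\Lambda_i)$. Under $P_\pi$ the $X_i$ are independent, with densities $1+\Lambda_i$ relative to $P_0$. Hence, with errors $O(N^{-1/3})$, the sum $\sum Y_i$ has mean $\bar u^2/2$ and variance $\bar u^2$. Moreover $\sum E_\pi|Y_i|^3=O(N^{-1/3})$. Now (26) follows from the Berry–Esseen inequality, because $h=\lambda^2/2-O(\ell)$ and
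$$(\lambda^2-u^2)/(2u)\ge\lambda-u. \tag{27}$$

*Spike zone.* Let $N=(R/u)^{1/\alpha}$. Put a single coordinate equal to $u$, at a position drawn uniformly from the $n$ integers in $((1-\lambda^{-3})N,N]$. Then (25) holds, and $\Lambda=n^{-1}\sum e^{uX_i-u^2/2}$, summed over these positions.

Under $P_\pi$ the term at the spike is distributed as $n^{-1}e^{uz+u^2/2}$. The sum of the others has mean at most $1$, so it exceeds $e^h/2$ with probability at most $2e^{-h}\le\lambda^{-3}$. Since $h+\log n=\lambda^2/2+O(\ell)$, (27) again gives (26). □

### 4.5 Finishing the proof of Theorem 1

*The lower bound.* Apply Lemma 11 with $u=\lambda-x_\lambda$. Since $\phi(x_\lambda)=r\rho/\lambda$, the probability there is at least $\Phi(x_\lambda)-C\ell\lambda^{-2}$. Therefore
$$\frac{\mathcal R_\nu(\tilde Q)}{\varepsilon^2\Omega(\lambda)}\ge1-\frac{rx_\lambda}\lambda-\frac{\bar\Phi(x_\lambda)}\rho-\frac{C\ell}{\lambda^2}=1-\frac{r\Delta}\lambda-\frac{C\ell}{\lambda^2},$$
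which is (4).

*The upper bound in the dense and sparse zones.* In (20) take $j=j^-$ on $F_{j_*}$, where $\mathrm{pen}_{j^-}\le C\omega\lambda^{-4}$. On the complement take $j=j_*$, where $B_{j_*}+2\,\mathrm{pen}_{j_*}\le C\omega\ell^7$ by (15). With $u$ from Lemma 9 we obtain
$$|\hat Q-Q(v)|\le(1+C\lambda^{-4})\max\{\bar\Omega(u)\mathbf 1(F_{j_*}),\ \omega\ell^8\}+\mathcal N'+|\xi|, \tag{28}$$
where $\mathcal N'$ is negligible. By (16), $\|\xi\|_\rho\le C(R+\omega')$. Lemma 10 now gives (3), since $\varepsilon^2R\asymp\varepsilon$. If $\varepsilon\omega\ge\lambda^4$, then $\xi$ is itself negligible.

*The upper bound in the spike zone.* By (18),
$$i^{2\kappa}v_i^2\le c_i\Omega(|v_i|)\ \text{ for all }i,\qquad i^{2\kappa}\le i^{2\kappa}|v_i|\le c_i\omega\ \text{ for }i\in\mathcal L .$$
The $i$th term of $Q(v)-\hat Q_0$ is always at most $i^{2\kappa}v_i^2$. If $|X_i|>d_i$, it is also at most $i^{2\kappa}(2|v_iz_i|+1)$. Together with (21), this gives
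$$|\hat Q-Q(v)|\le\mathcal N+\sum_ic_iY_i,\qquad Y_i=\max\big\{\bar\Omega(|v_i|)\mathbf 1(i\in\mathcal L,\,|X_i|\le d_i),\ \omega(1+|z_i|)^2\big\}.$$
On $\mathcal L$ we have $d_i^2\le\lambda^2+C\ell^2$, so
$$P(|X_i|\le d_i)\le\Phi(\lambda-|v_i|+C\ell^2/\lambda).$$
The variable $\omega((1+|z_i|)^2-\ell^8)_+$ is negligible. Thus each $Y_i$ obeys the bound of Lemma 10, up to a negligible term. Since $\sum c_i\le1$, Minkowski's inequality gives (3) without the term $C\varepsilon$.

*The risk at zero.* Fix a dense $\nu$ with $r>3/4$. For small $\varepsilon$ we have $\omega\le\varepsilon^{-1/2}\le T$, so $j_*=1$. At $v=0$ both $\xi$ and $B_1$ vanish, and (20) gives $\|\hat Q\|_\rho\le CT$. □

## A Proof of Theorem 2

(i) In the dense and sparse zones $B_{j_*}\le C\omega$ by (15). So (20) with $j=j_*$ gives
$$\|\hat Q-Q(v)-\xi\|_\rho\le C\sigma_*j_*^2 .$$
If $\lambda$ is bounded, then so is $j_*$, and $\omega\le\sigma_*\le CT\le CR$. By (16), $\|\xi\|_\rho\le CR$. Multiply by $\varepsilon^2$.

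(ii) In the spike zone $B_{j_*}\le C\omega\log^2R$, by (18) and because $t_{ij}\le C\log R$ on $\mathcal L$. Hence in every zone (20) gives
$$\|\hat Q-Q(v)-\xi\|_\rho\le C(T+\omega\log^3R).$$
On a regular body $\omega\le CR^{1-c}$, so the right side is $o(R)$.

It remains to compare $\varepsilon^2\xi$ with $2\varepsilon\sum i^{2\kappa}\theta_iz_i$. Their difference is centred Gaussian with variance $4\varepsilon^2\sum_{|\theta_i|\le\varepsilon}i^{4\kappa}\theta_i^2$. In every zone $R^{2\kappa/\bar s}\le C\omega$, so regularity implies $\bar s>2\kappa$. By (17), the series $\sum i^{4\kappa}\theta_i^2$ then converges uniformly on $\Theta_\nu$. The variance is therefore $o(\varepsilon^2)$ uniformly. □

## B Proof of Theorem 3

Here $\lambda\to\infty$. The lower bound follows from Lemma 11 with $u=\lambda+x+\lambda^{-1/2}$. It applies in particular to $Q_\varepsilon^*$.

For the upper bound use (28). Since $\tau=\varepsilon$, the variable $\mathcal N'+|\xi|$ is negligible. It is thus at most $\Omega(\lambda)\lambda^{-2}$ with probability tending to one, uniformly in $v$. Also
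$$\Omega(\lambda+x)=\bar\Omega(\lambda+x)+O(\Omega(\lambda)\lambda^{-2}).$$
On that event, an error exceeding $\Omega(\lambda+x)$ requires both that $F_{j_*}$ occurs and that the nonrandom number $u$ is at least $\lambda+x-O(1/\lambda)$. In that case Lemma 9 gives $P(F_{j_*})\le\bar\Phi(x)+o(1)$. □
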